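# On the Equivalence of Instability and Graph Cut for Spectral Clustering on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stability methods choose a clustering model by measuring how much its output changes when the data is resampled. Shamir and Tishby found the large sample limit of this measurement for algorithms whose parameters obey a $\sqrt m$ central limit theorem. They asked whether such a theorem is needed, and what the limit means. We answer both questions for normalized spectral clustering with a shrinking bandwidth.

We assume a smooth positive density on a closed $d$-dimensional manifold, and convergence to a non-degenerate limit clustering. The graph has Gaussian weights, with a common bandwidth ($d\ge2$) or a self-tuned one ($d\ge3$). Its degrees grow faster than $(\log m)^{d+3}$ and more slowly than the sample size $m$. We prove that the instability measured on a single pair of samples is asymptotically an explicit multiple of the degree-weighted *cut* which the algorithm makes in one graph. The multiple does not depend on the density, the number of clusters or the eigengap. After rescaling, both quantities converge to the integral of a power of the density over the cluster boundaries. The estimator is thus reliable although the $\sqrt m$ central limit condition fails. Barring ties, choosing the most stable of finitely many such models is asymptotically the same as choosing the smallest cut.

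## 1 Introduction

A common way to choose the number of clusters is to cluster several samples from the same source, and to prefer the model whose results agree best [6, 14]. The method is attractive because it seems to need no definition of a good clustering. The basic theoretical problem is to find out which definition it uses implicitly.

Ben-David, von Luxburg and Pál [5] showed, for center-based and spectral clustering, that instability tends to zero whenever the limit problem has a unique solution, whether or not the model is appropriate. Shamir and Tishby [20] showed that information survives in the rate of decay. If the algorithm is described by finitely many parameters obeying a central limit theorem, then $\sqrt m$ times the instability, averaged over many pairs of samples, approaches an integral over the cluster boundaries. The integrand is the density, times a standard deviation, divided by a gradient. The last two factors depend on the algorithm and on the whole distribution, so the formula does not say which models are preferred. Its interpretation was left open in [20], as was the necessity of the central limit condition.

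The usual guess is that stable clusterings are those with little density on their boundaries. Ben-David and von Luxburg [4] bounded instability by the mass near the boundaries, and showed that the converse fails in general. For $k$-means, a qualitative converse is conjectured in [14]. For spectral clustering there is a second guess: that stability is governed by the eigengap, as it is in analyses of graph perturbations [1, 18].

In this paper we determine exactly what stability measures for spectral clustering. Our setting is data on a closed manifold, Gaussian graphs of at least polylogarithmic degree, and a non-degenerate limit clustering. There the standard deviation and the gradient cancel, leaving only a power of the density. The first guess becomes an identity, and the eigengap does not appear in it. The resulting integral is also the limit of a graph cut. For a self-tuned graph with $N$ effective neighbors, in dimension $d\ge3$, two independent samples give

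$$\text{fraction of points which change cluster}\ \sim\ \sqrt{2\kappa/N}\times\text{fraction of edge weight which is cut},$$

where $\kappa$ is an explicit number depending only on $d$. The outcome of the resampling experiment can therefore be computed without resampling.

The reason is that the dominant sampling noise is local. It acts on all eigenvectors as one common random displacement of the data space, and the displacements at distant points are nearly independent. These displacements average out in the $k$-means step. They also average out in the estimator, so one pair of samples is enough.

Several ideas we use have precedents. The displacement is a corrector in the sense of stochastic homogenization. Armstrong and Venkatraman [2] use correctors to bound eigenvector errors on Poisson clouds of constant intensity, and controlling fluctuations through Green's functions is in the spirit of [10]. Lipschitz estimates for eigenvectors on denser graphs are in [9]. Li et al. [13] use the Efron–Stein inequality to prove a central limit theorem for eigenvalues, and Bae and Polonik [3] derive first order expansions of eigenvalues and eigenvectors. Limits of graph cuts along a fixed surface are computed in [17, 15], and averaging along a boundary appears in density level set estimation [8]. To our knowledge, neither the limit of the instability of spectral clustering nor its equivalence with the cut was known.

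Complete proofs are given in the supplementary material, which follows the references.

## 2 Problem Setting and Notation

Let $\mathcal X\subset\mathbb R^n$ be a smooth, compact, connected manifold without boundary, of dimension $d\ge2$. A sample $S=(x_1,\dots,x_m)$ is drawn i.i.d. from a distribution $\mathcal D$ with a smooth positive density $p$ on $\mathcal X$.

**The graph.** Fix $\beta\in[0,1]$, let $\varepsilon=\varepsilon_m$ be a length scale, and put $N:=(2\pi)^{d/2}m\varepsilon^d$. The bandwidth $h(x)$ at $x\in\mathcal X$ is the unique solution of

$$\Big(\frac1N\sum_{j=1}^m e^{-|x-x_j|^2/2h^2}\Big)^{\beta}\Big(\frac h\varepsilon\Big)^{(1-\beta)d}=1.\tag{1}$$

For $\beta=0$ this is the common bandwidth $\varepsilon$. For $\beta=1$ it gives each point $N$ effective neighbors, a calibration like the one in [16]. As in [22], the weights and degrees are

$$W(x,z):=\exp\Big(-\frac{|x-z|^2}{2h(x)h(z)}\Big),\qquad \deg(x):=\sum_jW(x,x_j).$$

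Throughout the paper we assume

$$\varepsilon\to0,\qquad N/(\log m)^{d+3}\to\infty,\qquad (d,\beta)\ne(2,1).\tag{2}$$

**The algorithm.** A model consists of a number of clusters $k\ge2$ and a number of eigenvectors $\ell$, usually $\ell=k$. Normalized spectral clustering [21] uses the operator

$$\hat Pu(x):=\frac1{\deg(x)}\sum_jW(x,x_j)u(x_j).$$

Let $\hat\Phi:\mathcal X\to\mathbb R^\ell$ consist of eigenfunctions for its $\ell$ largest eigenvalues, orthonormal for the weights $\deg(x_j)/mN$. These are the usual eigenvectors with their Nyström extension. The algorithm runs $k$-means on the points $\hat\Phi(x_j)$. It returns centroids $\hat\theta=(\hat\theta_1,\dots,\hat\theta_k)$, each the mean of the points nearest to it. Every $x\in\mathcal X$ is assigned to the centroid nearest to $\hat\Phi(x)$.

**The limit.** Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of

$$L:=-\tfrac12\,p^{\beta-2}\operatorname{div}\big(p^{2-\beta-2\beta/d}\,\nabla\,\cdot\,\big).$$

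Let $\varphi_1,\varphi_2,\dots$ be its eigenfunctions, orthonormal for the weight $p^{2-\beta}$, and let $\Phi:=(\varphi_1,\dots,\varphi_\ell)$. When $\lambda_\ell<\lambda_{\ell+1}$, Lemma 2 provides an orthogonal change of coordinates after which $\hat\Phi\to\Phi$. This does not affect the clustering, and we always use these coordinates.

Define $\Psi=(\Psi_1,\dots,\Psi_k)$ by

$$\Psi_a(\theta):=\int(\theta_a-\Phi(x))\,\mathbf 1\big(\theta_a\text{ is nearest to }\Phi(x)\big)\,d\mathcal D(x).$$

Given limit centroids $\theta_0$, put $f_a(x):=|\Phi(x)-\theta_{0,a}|^2$ and $f_{ab}:=f_a-f_b$. The limit cluster $C_a$ is the set where $f_a=\min_cf_c$. The boundary between two limit clusters is $F_{ab}:=C_a\cap C_b$.

**The two statistics.** Fix $\tau\in[0,1)$. Let $S,S'$ be samples of size $m$ which share $\lfloor\tau m\rfloor$ points and are otherwise independent. The *instability estimator* $\hat\eta_m$ is the fraction of test points on which the two clusterings disagree, under the best matching of labels. The test points are either $m$ fresh points or, if $\tau>0$, the shared points. The case $\tau=0$ is the estimator of [20] with a single pair. Comparing overlapping subsamples on their intersection is the protocol of [6].

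The *cut* is computed from $S$ and its clustering alone:

$$\operatorname{cut}_m:=\frac1m\sum_{i,j}\frac{W(x_i,x_j)}{\deg(x_i)^{3/2}}\,\mathbf 1(x_i,x_j\text{ are in different clusters}).$$

## 3 The Asymptotic Equivalence of Instability and Cut

Our conditions parallel the consistency and regularity conditions of [20]. We assume nothing about the rate of convergence or the distribution of the errors.

**Conditions.**

1. ***Gap Condition:*** *$\lambda_\ell<\lambda_{\ell+1}$.*
2. ***Consistency Condition:*** *After relabeling, $\hat\theta$ converges in probability to some $\theta_0$ with $\Psi(\theta_0)=0$.*
3. ***Regularity Conditions:***

   (a) *$\nabla f_{ab}\neq0$ on $F_{ab}$, and the points of $F_{ab}$ lying in a third cluster have zero surface measure.*

   (b) *The derivative $V$ of $\Psi$ at $\theta_0$ is positive definite.*

The derivative $V$ exists by Condition 3a. Given Condition 1, Condition 2 holds for exact $k$-means whenever the limit optimum is unique. It also allows Lloyd's algorithm to converge to a local optimum.

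For an example, take $\ell=2$ and the unit sphere in $\mathbb R^3$, with density proportional to $e^{sz^2}$, where $z$ is the height and $s>0$ is small. Then $\varphi_2$ is close to a multiple of $z$, whose distribution is nearly uniform on an interval. For any given $k$, exact $k$-means satisfies the conditions once $s$ is small enough. Products with a small flat torus give examples in higher dimensions.

The scale of the fluctuations is $\sigma:=\varepsilon\sqrt{\kappa/N}$, where

$$\kappa:=\begin{cases}\displaystyle\frac1{\Gamma(d/2+1)}\int_0^\infty s^{d/2}\Big(\frac{1-\beta e^{-s}(d+2-2s)/(2d)}{e^s-1}\Big)^2ds,&d\ge3,\\[3mm] 2(1-\beta)^2\log(1/\varepsilon),&d=2.\end{cases}$$

In all cases $\sigma\to0$ and $\sqrt m\,\sigma\to\infty$. Two propositions describe the two steps of the algorithm at this scale.

**Proposition 1.** *Assume (2) and Condition 1. There are deterministic maps $\bar\Phi=\bar\Phi_m$ converging to $\Phi$ in $C^1$, and random tangent vector fields $\chi=\chi_m$, such that, after redefining $\hat\Phi$ on an event of probability $O(m^{-10})$,*

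$$\sup_x\ \mathbb E\,\big|\hat\Phi(x)-\bar\Phi(x)-D\Phi(x)\chi(x)\big|^2=o(\sigma^2).$$

*The vector $\chi(x)/\sigma$ converges in distribution to a centered Gaussian with covariance $p(x)^{\beta-1-2\beta/d}I$. The limits at two distinct points are independent.*

**Proposition 2.** *Assume (2) and Conditions 1–3. There are deterministic $\bar\theta=\bar\theta_m\to\theta_0$ such that $|\hat\theta-\bar\theta|/\sigma\to0$ in probability.*

The following is our main result.

**Theorem 1.** *Assume (2) and Conditions 1–3, and define the surface integral*

$$\mathcal A:=\sum_{a<b}\int_{F_{ab}}p^{\,\frac12+\beta\left(\frac12-\frac1d\right)}.$$

*Then $0<\mathcal A<\infty$, and as $m\to\infty$, in probability,*

$$\frac{\hat\eta_m}{\sigma}\ \to\ 2\sqrt{\frac{1-\tau}{\pi}}\ \mathcal A,\qquad\qquad\frac{\hat\eta_m}{\sqrt{2\kappa(1-\tau)}\ \operatorname{cut}_m}\ \to\ 1.$$

The theorem differs from the finite dimensional theory in three ways.

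- **The central limit condition of [20] fails.** Indeed, $\sqrt m\,\hat\eta_m\to\infty$. The fluctuations are Gaussian at each point, but they are larger than $m^{-1/2}$ and have no continuous limit process.
- **The estimator is nevertheless more reliable.** Its relative error vanishes with a single pair of samples. The guarantee in [20] requires averaging over many pairs.
- **The limit depends on the model only through its boundaries.** The eigenvalues, the steepness of the eigenfunctions and the matrix $V$ all drop out. They may affect how large $m$ has to be, but not the limit.

## 4 What does Stability Select?

We now specialize the theorem to the two endpoint constructions, and then to model selection. The assumptions of Theorem 1 remain in force.

### 4.1 A Common Bandwidth

For $\beta=0$ and $d\ge3$, the expansion $(e^s-1)^{-2}=\sum_{j\ge2}(j-1)e^{-js}$ gives $\kappa=\zeta(d/2)-\zeta(d/2+1)$, where $\zeta$ is the Riemann zeta function.

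**Corollary 1.** *Let $\beta=0$ and $\tau=0$. Then $\mathcal A=\sum_{a<b}\int_{F_{ab}}\sqrt p$, and in probability*

$$\sqrt{m\varepsilon^{d-2}}\ \hat\eta_m\to2\sqrt{\frac{\zeta(d/2)-\zeta(d/2+1)}{\pi(2\pi)^{d/2}}}\ \mathcal A\quad(d\ge3),\qquad\sqrt{\frac m{\log(1/\varepsilon)}}\ \hat\eta_m\to\frac2\pi\,\mathcal A\quad(d=2).$$

For $d\ge3$, multiplying the bandwidth by a constant greater than one therefore improves the score asymptotically, provided the limit clustering stays the same. Minimizing instability does not balance this gain against the bias of a larger bandwidth.

### 4.2 A Self-Tuned Bandwidth

For $\beta=1$, Lemma 1 shows that with high probability all degrees are $N(1+o(1))$. The cut then takes its most familiar form.

**Corollary 2.** *Let $\beta=1$ and $d\ge3$. Then $\mathcal A=\sum_{a<b}\int_{F_{ab}}p^{1-1/d}$, and*

$$\hat\eta_m=(1+o_P(1))\sqrt{\frac{2\kappa(1-\tau)}N}\cdot\frac{\sum_{i,j}W(x_i,x_j)\,\mathbf 1(x_i,x_j\text{ are in different clusters})}{\sum_{i,j}W(x_i,x_j)}.$$

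The exponent $1-1/d$ is the one known for cuts of nearest neighbor graphs [15]. The randomness of the bandwidths contributes at leading order, and accounts for the term containing $\beta$ in $\kappa$.

### 4.3 Model Selection

The scale $\sigma$ does not depend on $k$ or $\ell$. Theorem 1 therefore compares models directly.

**Corollary 3.** *Consider finitely many models $(k,\ell)$ with the same $\varepsilon$ and $\beta$, each satisfying Conditions 1–3, and with distinct values of $\mathcal A$. With probability tending to one, ranking them by $\hat\eta_m$, by $\operatorname{cut}_m$ and by $\mathcal A$ gives the same order.*

This is the precise sense in which stability prefers boundaries of low density. It also shows that stability inherits the bias of the minimum cut criterion. If one model keeps the limit boundaries of another and adds a piece of positive area, it eventually loses, however deep the density valley containing the new piece.

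## 5 Conclusions and Future Work

For normalized spectral clustering under (2) and Conditions 1–3, resampling instability is asymptotically a known multiple of a graph cut. This identifies the notion of a good clustering which the method uses. It also gives a standard algorithm for which stability estimators are reliable without a $\sqrt m$ central limit theorem.

Our results are asymptotic. They do not cover manifolds with boundary, densities which vanish, unweighted nearest neighbor graphs or bounded degrees. They also exclude self-tuning in dimension two, where the logarithmic term in $\kappa$ vanishes. In that case we expect local and global fluctuations to be comparable, and the eigengap to enter the limit.

---

# Supplementary Material

Sections A–C compute the effect of one sample point on the embedding. Section D proves Proposition 1. Section E treats averages near the cluster boundaries, and Sections F and G prove Proposition 2 and Theorem 1.

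## A Preliminaries

Put $t:=\varepsilon^2$. We multiply the metric tensor of $\mathcal X$ by $p^{2\beta/d}$. From now on the distance $\rho$, the gradient, the volume $dx$, the surface measure $dA$ and the map $\exp$ refer to the new metric, while $|x-z|$ is still the Euclidean distance. With $q:=p^{1-\beta}$,

$$d\mathcal D=q\,dx,\qquad L=-\tfrac12q^{-2}\operatorname{div}(q^2\nabla\,\cdot\,),\qquad\mathcal A=\sum_{a<b}\int_{F_{ab}}\sqrt q\,dA.$$

Let $\langle u,g\rangle:=\int ug\,q^2dx$. Let $\log_xy$ be a measurable choice of a shortest vector with $\exp_x(\log_xy)=y$. Let $K_s$ be the density of $\mathcal N(0,sI_d)$, with $K:=K_1$ and $K_0$ the point mass at zero.

We take $m$ large. Constants $C,c>0$ and $o(1)$ terms are uniform in the points and measures involved. Define

$$\gamma(x,z):=\varepsilon^{-d}e^{-c\rho(x,z)^2/t},\qquad r(x,z):=\varepsilon+\rho(x,z),$$

$$[u]:=|u|+|\nabla u|,\qquad F^*(x):=\sup_z|F(z)|e^{-\rho(x,z)/\varepsilon}.$$

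The constant in $\gamma$ may decrease from line to line, so $\gamma$ absorbs factors $e^{C\rho/\varepsilon}$. For fixed $\nu>0$,

$$|u(x)-u(z)|\le\rho\,e^{\rho/\varepsilon}|\nabla u|^*(x),\qquad\big(r(\cdot,y)^{-\nu}\big)^*\le C\,r(\cdot,y)^{-\nu}.\tag{3}$$

We say that a kernel $Q(x,z)$ *has size* $s$ if $|Q|+\varepsilon|\nabla_xQ|+\varepsilon|\nabla_zQ|\le Cs\gamma$.

**Heat kernels.** Let $H_s(x,z)$ be the kernel of $P_s:=e^{-sL}$ with respect to $q^2dz$. We use two classical facts about closed manifolds ([11]; [7, Chapter 2]).

- (H1) For $s\le1$ and $i,j\in\{0,1\}$, we have $|\nabla_x^i\nabla_z^jH_s|\le Cs^{-(d+i+j)/2}e^{-c\rho^2/s}$.
- (H2) Near the diagonal, $H_s\sim(2\pi s)^{-d/2}e^{-\rho^2/2s}\sum_js^ja_j(x,z)$. The $a_j$ are smooth, $a_0(x,x)=q(x)^{-2}$, and taking enough terms makes the $C^1$ norm of the remainder smaller than any given power of $s$.

The function $\Delta(x,z):=(p(x)p(z))^{\beta/d}|x-z|^2$ is smooth, is at least $c\rho^2$, and agrees with $\rho^2$ to second order on the diagonal. Put $w^0:=(2\pi t)^{-d/2}e^{-\Delta/2t}$. Using (H2) when $\rho^2\le Ct\log(1/t)$, and (H1) otherwise, we get

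$$w^0(x,z)-q(x)q(z)H_t(x,z)\ \text{ has size }\varepsilon.\tag{4}$$

Also by (H2), as $s\to0$, uniformly in $y$,

$$s^{d/2}q(y)^2H_s(\exp_y\sqrt s\,\xi,\ \exp_y\sqrt s\,\xi')\to K(\xi-\xi')\quad\text{in }C^1\text{ on bounded sets}.\tag{5}$$

Comparison with an integral gives, for $\nu>0$,

$$t\sum_{j\ge1}(jt)^{-(d+\nu)/2}e^{-c\rho/\sqrt{jt}}\le Cr^{2-d-\nu}.\tag{6}$$

Define the Green's functions

$$G_0:=t\sum_{j\ge1}e^{-jt}H_{jt},\qquad G_i:=t\sum_{j\ge1}e^{jt\lambda_i}\Big(H_{jt}-\sum_{l\le\ell}e^{-jt\lambda_l}\varphi_l\otimes\varphi_l\Big)\quad(1\le i\le\ell).$$

By the gap condition, the terms with $jt>1$ have a sum which is bounded in $C^2$. So (H1) and (6) show that each of these kernels satisfies

$$|G|\le Cr^{3/2-d},\qquad|\nabla_xG|+|\nabla_zG|\le Cr^{1-d},\qquad|\nabla_x\nabla_zG|\le Cr^{-d}.\tag{7}$$

Splitting according to whether $r(x,z)\ge r(x,y)/2$ gives, for $\nu\in\{d-1,d\}$,

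$$\int\frac{dz}{r(x,z)^{\nu}\,r(z,y)^{d}}\le\frac{C\log(1/\varepsilon)}{r(x,y)^{\nu}},\qquad\int\frac{dz}{r(x,z)^{d-1}r(z,y)^{d-1}}\le\frac C{r(x,y)^{d-1}}.\tag{8}$$

**Regular measures.** By (2), we can choose $\delta=\delta_m\ge\varepsilon$ such that

$$\delta\log(1/\varepsilon)\to0,\qquad N\delta^{d+2}/\log m\to\infty.$$

Partition $\mathcal X$ into cells of diameter at most $\delta\varepsilon$ and volume at least $c(\delta\varepsilon)^d$, for instance the Voronoi cells of a maximal separated set. Call a finitely supported positive measure $\mu$ *regular* if $|\mu(E)/\mathcal D(E)-1|\le\delta$ for every cell $E$.

The regular measures form a convex set. By Chernoff's bound, the empirical measure $\mu_S$ is regular with probability at least $1-m^{-10}$. This remains true if one or two sample points are fixed arbitrarily. For regular $\mu$, summing over cells gives

$$\int|F|\,d\mu\le C\int\sup_{B(x,\varepsilon)}|F|\,dx,\qquad\Big|\int F\,d(\mu-\mathcal D)\Big|\le C\delta\int\sup_{B(x,\varepsilon)}\big(|F|+\varepsilon|\nabla F|\big)\,dx.\tag{9}$$

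All majorants below are built from $\gamma$, powers of $r$ and starred functions. For these, the local supremum only changes constants.

## B Convergence of the Embedding

For regular $\mu$, define $h$ by (1), with $\sum_j$ replaced by $m\int d\mu$. Put

$$w:=(2\pi t)^{-d/2}W,\quad\hat q(x):=\int w(x,z)\,d\mu(z),\quad\hat Pu(x):=\int\frac{w(x,z)}{\hat q(x)}u(z)\,d\mu(z),\quad\langle u,g\rangle_\mu:=\int ug\,\hat q\,d\mu.$$

For $\mu=\mu_S$ we recover the operator and the normalization of Section 2, and $\deg=N\hat q$. The operator $\hat P$ is self-adjoint for $\langle\cdot,\cdot\rangle_\mu$. Define the forms

$$\mathcal E_\mu(u,g):=\langle u-\hat Pu,g\rangle_\mu/t,\qquad\mathcal E(u,g):=\langle u-P_tu,g\rangle/t.$$

**Lemma 1.** *For regular $\mu$, the kernel $w-w^0$ has size $\delta$, and $|\hat q-q|+\varepsilon|\nabla\hat q|\le C\delta$. Moreover, for $u,g\in C^1$,*

$$|\langle u,g\rangle_\mu-\langle u,g\rangle|+|\mathcal E_\mu(u,g)-\mathcal E(u,g)|\le C\delta\int[u]^*[g]^*dx,\tag{10}$$

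$$|(\hat P-P_t)u|+\varepsilon|\nabla(\hat P-P_t)u|\le C\delta\varepsilon\,[u]^*.\tag{11}$$

*Proof.* Write $h=\varepsilon p^{-\beta/d}e^{\alpha}$, and let

$$v_\alpha(x,z):=(2\pi t)^{-d/2}\exp\big(-e^{-2\alpha}p(x)^{2\beta/d}|x-z|^2/2t\big),\qquad I(x,\alpha):=\int v_\alpha(x,z)\,d\mu(z).$$

Equation (1) becomes

$$\beta\log\big(I(x,\alpha)/q(x)\big)+(1-\beta)d\alpha=0.\tag{12}$$

Use (9) to replace $\mu$ by $\mathcal D$, and evaluate the Gaussian integrals in normal coordinates. For $|\alpha|\le1$ this shows that $I-qe^{d\alpha}$ is $O(\delta)$, and so are its derivatives $\partial_\alpha$ and $\varepsilon\nabla_x$. The left side of (12) is thus $d\alpha+O(\delta)$ in the same sense. Its zero $\alpha(x)$ satisfies $|\alpha|+\varepsilon|\nabla\alpha|\le C\delta$. Since

$$w(x,z)=(2\pi t)^{-d/2}\exp\big(-e^{-\alpha(x)-\alpha(z)}\Delta(x,z)/2t\big),\tag{13}$$

the kernel $w-w^0$ has size $\delta$.

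The other claims follow from three successive replacements: $w$ by $w^0$, then $\mu$ by $\mathcal D$ using (9), then $w^0$ by $q(x)q(z)H_t$ using (4). Each costs $C\delta$ times the integral of a majorant. For $\hat q$ and $\varepsilon\nabla\hat q$ the majorant is $\gamma$, and $\int q(x)q(z)H_t\,d\mathcal D(z)=q(x)$. The bound on the inner products now follows from (9).

For the forms, write

$$\mathcal E_\mu(u,g)=\frac1{2t}\iint w(x,z)(u(x)-u(z))(g(x)-g(z))\,d\mu(x)\,d\mu(z).$$

By (3), the integrand and $\varepsilon$ times its gradients are at most $C\gamma(x,z)[u]^*(x)[g]^*(x)$. The replacements turn the expression into $\mathcal E(u,g)$.

For (11), integrate $u(z)-u(x)$ against $w/\hat q(x)$ and against $\varepsilon\nabla_x(w/\hat q(x))$. This gives $\hat Pu(x)-u(x)$ and $\varepsilon\nabla\hat Pu(x)$ respectively. In both cases the majorant is $C\varepsilon\gamma(x,z)[u]^*(x)$. ∎

**Lemma 2.** *For regular $\mu$, the $\ell$ largest eigenvalues of $\hat P$ are separated from the others. Their eigenfunctions span a space with a unique $\langle\cdot,\cdot\rangle_\mu$-orthonormal basis $\Phi_\mu$ for which the matrix $\langle\Phi_\mu,\Phi^\top\rangle$ is symmetric positive definite. We have $\|\Phi_\mu-\Phi\|_{C^1}=o(1)$ and $\hat P\Phi_\mu=M\Phi_\mu$, where $M$ is symmetric and*

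$$M=\operatorname{diag}(e^{-t\lambda_i})+o(t).$$

*Proof.* Let $\hat T:=t\sum_{j\ge1}e^{-jt}\hat P^j$, and let $T$ be the operator with kernel $G_0$. Given $f\in C^1$, put $u:=\hat Tf$ and $v:=u+tf$. Then

$$e^tu=\hat Pv,\qquad(e^t-\hat P)v/t=e^tf.$$

Pair the second equation with $g$ in $\langle\cdot,\cdot\rangle_\mu$ and apply (10). Take for $g$ first $G_0(x,\cdot)$ and then its derivatives in $x$. By (7), $\int[g]^*\le C\log(1/\varepsilon)$ in each case. Since $T(e^t-P_t)/t=P_t$,

$$\|P_tv-e^tTf\|_{C^1}\le C\delta\log(1/\varepsilon)\big(\|v\|_{C^1}+\|f\|_{C^1}\big).$$

With (11), this gives $\|u-Tf\|_{C^1}\le o(1)(\|u\|_{C^1}+\|f\|_{C^1})$.

The operator $T$ is a Riemann sum for $\int_0^\infty e^{-s}P_s\,ds=(1+L)^{-1}$. As an operator on $C^1$, $P_s$ is norm continuous in $s>0$, with norm at most $C(1+s^{-1/2})$ by (H1). So $T\to(1+L)^{-1}$ in operator norm. Absorbing $\|u\|_{C^1}$ in the previous bound, we conclude that $\hat T\to(1+L)^{-1}$ in operator norm as well.

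Under norm convergence, the spectrum is upper semicontinuous, and the Riesz projection of an isolated group of eigenvalues converges in norm and keeps its rank [12, Chapter IV, §3]. The eigenvalues of $\hat T$ are the images of those of $\hat P$ under the increasing map $s\mapsto ts/(e^t-s)$. Hence the projection onto the leading $\ell$ eigenfunctions of $\hat P$ converges to the projection onto the span of $\Phi$.

Apply the former projection to $\Phi$. By (10), the Gram matrix of the result tends to the identity. Orthonormalization followed by a polar decomposition gives $\Phi_\mu$, its uniqueness and its convergence. Finally, (10) gives

$$(I_\ell-M)/t=\mathcal E_\mu(\Phi_\mu,\Phi_\mu^\top)=\mathcal E(\Phi,\Phi^\top)+o(1)=\operatorname{diag}(\lambda_i)+o(1).\qquad∎$$

## C The Influence of One Point

By the implicit function theorem and the separation in Lemma 2, $\Phi_\mu$ depends smoothly on the masses of the atoms of $\mu$. We write $\partial_y\Phi_\mu$ for its derivative with respect to the mass at $y\in\mathcal X$. On $\mathbb R^d$, define

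$$\Lambda:=K-\frac\beta{2d}\big((|\cdot|^2+2)K\big)*K,\qquad U:=\sum_{j\ge0}K_j*\nabla\Lambda.$$

The vector field $U$ is radial. Its $j$-th term is at most $Cj^{-(d+1)/2}e^{-|\xi|/\sqrt j}$ for $j\ge1$, so $|U(\xi)|\le C(1+|\xi|)^{1-d}$. Put

$$B(x,y):=-\frac{\varepsilon^{1-d}}{q(x)}\,U\Big(\frac{\log_xy}\varepsilon\Big),\qquad\text{so that}\quad|B(x,y)|\le Cr(x,y)^{1-d}.$$

**Lemma 3.** *For every $\iota>0$ there is $C_\iota$ such that, for all large $m$, all regular $\mu$ and all $x,y$,*

$$|\partial_y\Phi_\mu(x)-D\Phi(x)B(x,y)|\le\iota\,r(x,y)^{1-d}+C_\iota.$$

*Proof.* Denote $\partial_y$ by a dot. Put $u:=\dot\Phi_\mu$ and $r:=r(x,y)$, and define the finite norm

$$\|u\|:=\sup_x\big(r^{d-1}|u(x)|+r^d|\nabla u(x)|\big).$$

Differentiating the identity $\int w(x,z)(\Phi_\mu(z)-M\Phi_\mu(x))\,d\mu(z)=0$ gives

$$Mu-\hat Pu=J-\dot M\Phi_\mu,\tag{14}$$

where

$$\hat q(x)J(x):=w(x,y)\big(\Phi_\mu(y)-M\Phi_\mu(x)\big)+\int\dot w(x,z)\big(\Phi_\mu(z)-M\Phi_\mu(x)\big)\,d\mu(z).$$

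*Step 1: the source $J$.* From (12) and (13),

$$\dot\alpha(x)=-\frac{\beta\,v_{\alpha(x)}(x,y)}{\beta\,\partial_\alpha I+(1-\beta)d\,I},\qquad\dot w(x,z)=w\,\frac{e^{-\alpha(x)-\alpha(z)}\Delta}{2t}\,\big(\dot\alpha(x)+\dot\alpha(z)\big).$$

The denominator of $\dot\alpha$ is $d\,q(x)+O(\delta)$, and its gradient is $O(1/\varepsilon)$. Thus $\dot w$ and $\varepsilon$ times its gradients are at most $C\gamma(x,z)(\gamma(x,y)+\gamma(z,y))$. By Lemma 2,

$$|J|+\varepsilon|\nabla J|\le C\varepsilon\gamma(\cdot,y).\tag{15}$$

Let $x=\exp_y\varepsilon\xi$ and $z=\exp_y\varepsilon(\xi+\xi')$, with $\xi,\xi'$ bounded. Then

$$\Phi_\mu(z)-M\Phi_\mu(x)=\varepsilon D\Phi(y)\xi'+o(\varepsilon),$$

$$\varepsilon^{2d}\,\dot w(x,z)=-\frac\beta{2d\,q(y)}|\xi'|^2K(\xi')\big(K(\xi)+K(\xi+\xi')\big)+o(1).$$

Replace $\mu$ by $\mathcal D$ using (9). The term containing $K(\xi)$ integrates to zero by oddness. Hence

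$$\varepsilon^{d-1}\hat q(x)J(x)=D\Phi(y)\Big(-\xi K(\xi)-\frac\beta{2d}\int\xi'|\xi'|^2K(\xi')K(\xi+\xi')\,d\xi'\Big)+o(1).$$

Since $\xi'|\xi'|^2K(\xi')=-\nabla\big((|\xi'|^2+2)K(\xi')\big)$, integration by parts identifies the bracket as $\nabla\Lambda(\xi)$. So, uniformly for bounded $\xi$,

$$\varepsilon^{d-1}J(\exp_y\varepsilon\xi)=q(y)^{-1}D\Phi(y)\nabla\Lambda(\xi)+o(1).\tag{16}$$

The eigenvalue equation and the symmetry of $\dot w$ give the cancellation

$$\langle J,1\rangle_\mu=\hat q(y)(I_\ell-M^2)\Phi_\mu(y)+\iint\dot w(x,z)(I_\ell-M)\Phi_\mu(x)\,d\mu\,d\mu=O(t).$$

Together with (3), (9) and (15), it yields, for all $g\in C^1$,

$$\frac{\langle J,g\rangle_\mu}t=\frac{\langle J,g-g(y)\rangle}t+O\big(\delta|\nabla g|^*(y)+|g(y)|\big),\qquad\frac{|\langle J,g-g(y)\rangle|}t\le C|\nabla g|^*(y).\tag{17}$$

*Step 2: the leading modes.* Let $A:=\langle u,\Phi_\mu^\top\rangle_\mu$. The derivative of the measure $\hat q\mu$ has bounded total variation, so differentiating the orthonormality of $\Phi_\mu$ gives $A+A^\top=O(1)$. The matrix $\langle u,\Phi^\top\rangle$ is symmetric, by the choice of basis. It differs from $A$ by $o(1)\|u\|$, by (10), Lemma 2 and $\delta\log(1/\varepsilon)\to0$.

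Pairing (14) with $\Phi_\mu^\top$ gives $\dot M=\langle J,\Phi_\mu^\top\rangle_\mu+AM-MA$. Using (17) and $M=I_\ell+O(t)$, we obtain

$$|A|+|\langle u,\Phi^\top\rangle|+|\dot M|/t\le C+o(1)\|u\|.\tag{18}$$

*Step 3: a bound on $\|u\|$.* By Lemma 2 and (18), the $i$-th coordinate of (14) can be written as

$$(e^{-t\lambda_i}-\hat P)u_i=J_i+tR_i,\qquad|R_i|\le C+o(1)\|u\|r^{1-d},\quad|\nabla R_i|\le C+o(1)\|u\|r^{-d}.\tag{19}$$

The spectral expansion of $G_i$ gives

$$t^{-1}\big\langle(e^{-t\lambda_i}-P_t)u_i,\,G_i(x,\cdot)\big\rangle=P_tu_i(x)-\sum_{l\le\ell}e^{-t\lambda_l}\langle u_i,\varphi_l\rangle\varphi_l(x).$$

Pair (19) with $G_i(x,\cdot)/t$ in $\langle\cdot,\cdot\rangle_\mu$, and use (10) to turn its left side into the expression just displayed. By (7) and (8), the error is at most $C\delta\log(1/\varepsilon)\|u\|r^{1-d}$. Testing with $\nabla_xG_i(x,\cdot)$ shows that the gradient of this error is at most $C\delta\log(1/\varepsilon)\|u\|r^{-d}$.

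The sum over $l\le\ell$ is controlled by (18). The term $\langle R_i,G_i(x,\cdot)\rangle_\mu$ and its gradient are at most $C+o(1)\|u\|r^{1-d}$, by (7)–(9). Finally, (11) lets us replace $P_tu_i$ by $\hat Pu_i=e^{-t\lambda_i}u_i-J_i-tR_i$. Altogether,

$$e^{-t\lambda_i}u_i(x)=J_i(x)+t^{-1}\langle J_i,G_i(x,\cdot)\rangle_\mu+E_i(x),\tag{20}$$

where $E_i$ satisfies the same two bounds as $R_i$. By (7), (15) and (17), the first two terms on the right have bounded norm $\|\cdot\|$. Hence $\|u\|\le C+o(1)\|u\|$, and so $\|u\|\le C$.

*Step 4: the main term.* Put $T_0:=J(x)$, and

$$T_j:=\big\langle J,\,H_{jt}(x,\cdot)-H_{jt}(x,y)\big\rangle\quad(j\ge1),\qquad T_j^0:=\frac{\varepsilon^{1-d}}{q(y)}D\Phi(y)(K_j*\nabla\Lambda)\Big(\frac{\log_yx}\varepsilon\Big)\quad(j\ge0).$$

For fixed $s_0\in(0,1]$, equations (7), (17) and (20) give

$$u_i(x)=\sum_{0\le j\le s_0/t}e^{jt\lambda_i}T_{j,i}+o(1)r^{1-d}+O(r^{3/2-d})+O_{s_0}(1).$$

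Write $s:=t\max(j,1)$. By (H1), (15) and (17),

$$|T_j|+|T_j^0|\le Ct\,s^{-(d+1)/2}e^{-\rho(x,y)/\sqrt s}.\tag{21}$$

We claim that for any $\iota'>0$, if $s_0$ is small and $m$ is large, then

$$|T_j-T_j^0|\le\iota'\,t\,s^{-(d+1)/2}\qquad\text{for all }j\le s_0/t.\tag{22}$$

If $\rho(x,y)/\sqrt s$ exceeds a large constant, this follows from (21). Otherwise the case $j=0$ is (16). For $j\ge1$, substitute $z=\exp_y\varepsilon\xi$ in the integral defining $T_j$. Large $\xi$ contribute an arbitrarily small multiple of $ts^{-(d+1)/2}$, by (15) and (H1). For bounded $\xi$, the $C^1$ convergence in (5) gives

$$q(y)^2\big(H_s(x,z)-H_s(x,y)\big)=K_s(\log_yx-\varepsilon\xi)-K_s(\log_yx),$$

up to an arbitrarily small multiple of $\varepsilon s^{-(d+1)/2}$. Now (16) and $\int\nabla\Lambda=0$ give (22).

Take the geometric mean of (21) and (22), and sum using (6). We have $e^{jt\lambda_i}=1+O(s_0)$ in the sum, and the terms $T_j^0$ with $j>s_0/t$ add up to $O_{s_0}(1)$. Thus $u(x)$ equals

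$$\varepsilon^{1-d}q(y)^{-1}D\Phi(y)\,U(\log_yx/\varepsilon),$$

up to an arbitrarily small multiple of $r^{1-d}$, plus $O(r^{3/2-d})+O_{s_0}(1)$.

Finally, $U$ is radial, and

$$q(y)^{-1}D\Phi(y)\log_yx=-q(x)^{-1}D\Phi(x)\log_xy+O(\rho^2).$$

So the main term is $D\Phi(x)B(x,y)+O(r^{2-d})$. Both $r^{2-d}$ and $r^{3/2-d}$ are at most an arbitrarily small multiple of $r^{1-d}$ plus a constant. ∎

## D Proof of Proposition 1

Let $\hat\Phi:=\Phi_{\mu_S}$ when $\mu_S$ is regular, and $\hat\Phi:=\Phi$ otherwise. Define

$$\bar\Phi:=\mathbb E\hat\Phi,\qquad e:=\hat\Phi-\bar\Phi,\qquad\chi(x):=\frac1m\sum_j\big(B(x,x_j)-\mathbb EB(x,x_j)\big).$$

Lemma 2 gives $\bar\Phi\to\Phi$ in $C^1$. We will use the elementary estimates

$$\int r(x,y)^{2-2d}dy\le Cm\sigma^2,\qquad m\sigma^2\to\infty,\qquad\varepsilon^{1-d}/m=o(\sigma).\tag{23}$$

**The remainder.** The Efron–Stein inequality states that $\operatorname{Var}F(S)\le\frac12\sum_j\mathbb E|F(S)-F(S^{(j)})|^2$, where $S^{(j)}$ is $S$ with $x_j$ replaced by an independent copy $x_j'$. Apply it to the centered vector $F:=e(x)-D\Phi(x)\chi(x)$.

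If both empirical measures are regular, so is the segment joining them. Integrating Lemma 3 along this segment bounds the difference by

$$\big(\iota\,r(x,x_j)^{1-d}+\iota\,r(x,x_j')^{1-d}+2C_\iota\big)/m.$$

Otherwise, on an event of probability at most $2m^{-10}$, the difference is bounded by a constant. Hence

$$\mathbb E|F|^2\le C\iota^2\sigma^2+CC_\iota^2/m+Cm^{-9}.$$

As $\iota$ is arbitrary, this is $o(\sigma^2)$, uniformly in $x$.

**The covariance.** At frequency $\omega$, with $s=|\omega|^2/2$, the Fourier transform of $\Lambda$ is

$$e^{-s}\big(1-\beta e^{-s}(d+2-2s)/(2d)\big).$$

The transform of $U$ is $i\omega/(1-e^{-s})$ times this. For $d\ge3$, Plancherel's identity gives $\int UU^\top=(2\pi)^{-d/2}\kappa I$.

For $d=2$ we have $\int\Lambda=1-\beta$, and

$$K_j*\nabla\Lambda=(1-\beta)\nabla K_j+O\big(j^{-2}e^{-|\xi|/\sqrt j}\big).$$

Summing over $j$ gives $U(\xi)\sim-(1-\beta)\xi/(\pi|\xi|^2)$ as $|\xi|\to\infty$. So the integral of $UU^\top$ over $|\xi|\le\rho_0/\varepsilon$ is asymptotic to $(2\pi)^{-1}\kappa I$, for every fixed $\rho_0>0$.

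In both cases, points $y$ with $\rho(x,y)>\rho_0$ contribute $O_{\rho_0}(1)$ to the second moment of $B(x,y)$, and the mean of $B(x,y)$ is bounded. Letting $m\to\infty$ and then $\rho_0\to0$, we get, uniformly in $x$,

$$\operatorname{Cov}\chi(x)=\sigma^2\big(q(x)^{-1}I+o(1)\big).$$

In the original metric this is the stated covariance. By (8), the covariance between two points at distance bounded below is $O(1/m)=o(\sigma^2)$. Each summand of $\chi$ is uniformly $o(\sigma)$, by (23). The Lindeberg central limit theorem completes the proof. ∎

The same argument gives three further facts. Let $e',\chi'$ be the fields built from $S'$.

- **(F1)** If $z_m\to z$, then $(\chi(z_m),\chi'(z_m))/\sigma$ converges in distribution to a centered Gaussian pair $(\xi_z,\xi_z')$. Each member has covariance $I/q(z)$, and their cross-covariance is $\tau I/q(z)$. For two sequences with distinct limits, the convergence is joint and the two pairs are independent.
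- **(F2)** $\mathbb E|e(x)|^2\le C\sigma^2$ uniformly in $x$, and $\mathbb E\,e(x)\cdot e(x')=o(\sigma^2)$ for $x\ne x'$.
- **(F3)** The resulting limit laws for $(e,e')/\sigma$, and the bounds in (F2), also hold conditionally on one or two sample points taking arbitrary values.

For (F3), couple the conditioned samples to unconditioned ones by replacing those points. By Lemma 3 and (23), this changes $e$ and $e'$ uniformly by $O(\varepsilon^{1-d}/m)=o(\sigma)$, outside an event of probability $O(m^{-10})$. On that event the change is bounded.

## E Averages near the Cluster Boundaries

Let $\Phi_m\to\Phi$ in $C^1$ and $\theta_m\to\theta_0$ be deterministic. For $x\in\mathcal X$, let $a<b$ be the labels of the two centroids nearest to $\Phi_m(x)$. Define the signed margin

$$g_m(x):=|\Phi_m(x)-\theta_{m,a}|^2-|\Phi_m(x)-\theta_{m,b}|^2.$$

Let $\Pi$ be the measure on $\mathcal X\times\mathbb R$ given by

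$$d\Pi(z,u):=\sum_{a<b}\mathbf 1_{F_{ab}}(z)\frac{q(z)}{|\nabla f_{ab}(z)|}\,dA(z)\,du.$$

**Lemma 4.** *For large $m$ and all $s>0$, we have $\mathcal D(|g_m|\le s)\le Cs$. If $s_m\to0$, the image of $\mathcal D/s_m$ under $x\mapsto(x,g_m(x)/s_m)$ converges vaguely to $\Pi$.*

*Proof.* Fix $a<b$. By compactness, the points with nearest pair $(a,b)$ and margin at most $s$ lie in any prescribed neighborhood of $F_{ab}$, once $s$ is small and $m$ is large.

Cover $F_{ab}$ by finitely many coordinate boxes, in each of which some partial derivative of $f_{ab}$ is bounded away from zero. By $C^1$ convergence, we can replace that coordinate by $|\Phi_m-\theta_{m,a}|^2-|\Phi_m-\theta_{m,b}|^2$. The inverse maps and their Jacobians converge uniformly. This proves the first claim.

Now divide the new coordinate by $s_m$. The indicator that $(a,b)$ is the nearest pair converges to the indicator of $F_{ab}$, except possibly at points of $F_{ab}$ lying in a third cluster. These have measure zero. A partition of unity and dominated convergence give the second claim. ∎

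In the next lemma, $\Phi_m=\bar\Phi$. The points $Z_1,\dots,Z_{m'}$ are either the test points or the points of $S$. In the latter case $Y_m$ must not depend on its last argument. Note that $m'\ge cm$.

**Lemma 5.** *Let $Y_m(x,v,v')$ be uniformly bounded functions which vanish unless $|g_m(x)|\le C(\sigma+|v|+|v'|)$. Suppose that, for $\Pi$-almost every $(z,u)$ and almost every $\xi,\xi'$, we have $Y_m(z_m,v_m,v_m')\to Y(z,u,\xi,\xi')$ whenever*

$$z_m\to z,\quad g_m(z_m)/\sigma\to u,\quad v_m/\sigma\to D\Phi(z)\xi,\quad v_m'/\sigma\to D\Phi(z)\xi'.$$

*Then*

$$\frac1{m'\sigma}\sum_iY_m\big(Z_i,e(Z_i),e'(Z_i)\big)\to\int\mathbb E\,Y(z,u,\xi_z,\xi_z')\,d\Pi(z,u)\qquad\text{in }L^1.$$

*Proof.* We may assume that $Y_m$ is real valued. Denote the summands by $Y^{(i)}$. The pairs $(Z_i,Y^{(i)})$ are exchangeable. By (F2), (F3) and Chebyshev's inequality,

$$\mathbb E\big(|Y^{(1)}|\ \big|\ Z_1=x\big)\le C\sigma^2/g_m(x)^2.$$

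By Lemma 4, the points with $|g_m|>R\sigma$ therefore contribute at most $C/R$ in $L^1$. The same bound holds for the part $|u|>R$ of the limit. It suffices to treat the sum restricted to $|g_m|\le R\sigma$, for fixed $R$.

Condition on $Z_1=z_m$, where $(z_m,g_m(z_m)/\sigma)\to(z,u)$. By (F1), (F3) and the extended continuous mapping theorem, the conditional mean of $Y^{(1)}$ tends to $\mathbb EY(z,u,\xi_z,\xi'_z)$, for $\Pi$-almost every $(z,u)$. Likewise, given two such sequences with distinct limits in $\mathcal X$, the conditional mean of $Y^{(1)}Y^{(2)}$ tends to the product of the two limits.

Since $d\ge2$, pairs with the same point of $\mathcal X$ are null for $\Pi\otimes\Pi$. So Lemma 4 shows that the mean of the restricted sum tends to the restricted integral, and that the off-diagonal part of its second moment tends to the square of that integral. The diagonal part is $O(R/(m'\sigma))=o(1)$. The variance thus tends to zero. ∎

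## F Proof of Proposition 2

Let $\bar\Psi$ be defined like $\Psi$, with $\bar\Phi$ in place of $\Phi$. Let $\hat\Psi$ be defined with $\hat\Phi$ and $\mu_S$ in place of $\Phi$ and $\mathcal D$. Then $\hat\Psi(\hat\theta)=0$ when $\mu_S$ is regular, with ties broken as by the algorithm.

*Step 1: the centering.* Let $\theta_m\to\theta_0$, $s_m\downarrow0$ and $v_m\to v$. When the centroids move from $\theta_m$ to $\theta_m+s_mv_m$, only points with $|g_m|\le Cs_m$ change label. By Lemma 4,

$$\frac{\bar\Psi_a(\theta_m+s_mv_m)-\bar\Psi_a(\theta_m)}{s_m}\to\mathcal D(C_a)v_a-\sum_{b\ne a}\int_{F_{ab}}(\theta_{0,a}-\Phi)\,(\partial_\theta f_{ab}\cdot v)\,\frac{q\,dA}{|\nabla f_{ab}|}.\tag{24}$$

The right side is linear in $v$ and does not depend on the sequences. The same calculation applies to $\Psi$, so the right side is $(Vv)_a$. Consequently,

$$\bar\Psi(\theta)-\bar\Psi(\theta')=V(\theta-\theta')+o(|\theta-\theta'|)\qquad\text{as }m\to\infty\text{ and }\theta,\theta'\to\theta_0.\tag{25}$$

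Also $\bar\Psi(\theta_0)\to0$. Hence $\theta\mapsto\theta-V^{-1}\bar\Psi(\theta)$ is a contraction of a small ball around $\theta_0$. Its fixed point $\bar\theta$ satisfies $\bar\Psi(\bar\theta)=0$ and $\bar\theta\to\theta_0$.

*Step 2: the displacement averages out.* We claim that for every deterministic sequence $\theta_m\to\theta_0$,

$$\mathbb E|\hat\Psi(\theta_m)-\bar\Psi(\theta_m)|=o(\sigma).\tag{26}$$

Let $\hat I_a(x)$ and $\bar I_a(x)$ indicate that $\theta_{m,a}$ is nearest to $\hat\Phi(x)$ and to $\bar\Phi(x)$ respectively. Then $\hat\Psi_a(\theta_m)$ is the sample average of

$$(\theta_{m,a}-\bar\Phi)\bar I_a\ -\ e\,\bar I_a\ -\ e\,(\hat I_a-\bar I_a)\ +\ (\theta_{m,a}-\bar\Phi)(\hat I_a-\bar I_a).$$

We treat the four averages in turn.

- The first is an i.i.d. average. It equals $\bar\Psi_a(\theta_m)$ up to $O(m^{-1/2})=o(\sigma)$ in $L^1$.
- The second has second moment $o(\sigma^2)$, by (F2), (F3) and dominated convergence.
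- For the third, a sample point has $\hat I_a\ne\bar I_a$ with probability $O(\sigma)$, by Chebyshev's inequality and Lemma 4. By Cauchy–Schwarz, its $L^1$ norm is $O(\sigma^{3/2})$.
- The fourth is covered by Lemma 5. On a boundary between $C_a$ and $C_b$, the integral of $Y$ over $u$ is $-(\theta_{0,a}-\Phi(z))\,(\nabla f_{ab}(z)\cdot\xi)$. This has mean zero. On the other boundaries $Y=0$. So this average is $o(\sigma)$ in $L^1$.

This proves (26).

*Step 3: from fixed centroids to $\hat\theta$.* We use concavity in place of an empirical process bound, in the spirit of [19]. Let $\hat Q(\theta):=\frac1{2m}\sum_j\min_a|\hat\Phi(x_j)-\theta_a|^2$. Keeping the assignments made by $\theta$ gives

$$\hat Q(\theta')\le\hat Q(\theta)+\hat\Psi(\theta)\cdot(\theta'-\theta)+\tfrac12|\theta'-\theta|^2.$$

Add this inequality for the pairs $(\theta,\hat\theta)$ and $(\hat\theta,\theta)$. The result is

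$$\hat\Psi(\theta)\cdot(\theta-\hat\theta)\le|\theta-\hat\theta|^2\qquad\text{for all }\theta.\tag{27}$$

Choose $R_m\to0$ such that $|\hat\theta-\bar\theta|\le R_m$ with probability tending to one. By (26), there are positive $\iota_m\to0$ such that $\mathbb E|\hat\Psi(\theta)-\bar\Psi(\theta)|\le\iota_m\sigma$ whenever $|\theta-\bar\theta|\le4R_m$.

Fix $c_0\in(0,1]$ with $V\succeq c_0I$, and a small constant $\iota>0$. For $R\le R_m$, take an $\iota R$-net of the ball of radius $4R$ around $\bar\theta$, with a bounded number of points. By (25) and Markov's inequality, with probability at least $1-C\iota_m\sigma/R$, every net point satisfies

$$|\hat\Psi(\theta)-V(\theta-\bar\theta)|\le\iota R.$$

Suppose this holds, and that $v:=\hat\theta-\bar\theta$ has $R\le|v|\le2R$. Let $\theta$ be the net point nearest to $\hat\theta+c_0v/2$. Then

$$\hat\Psi(\theta)\cdot(\theta-\hat\theta)-|\theta-\hat\theta|^2\ \ge\ \frac{c_0^2}4|v|^2-C\iota R^2,$$

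with $C$ independent of $\iota$. For small $\iota$ this contradicts (27).

Summing over dyadic values of $R$ between $\sqrt{\iota_m}\,\sigma$ and $R_m$, we conclude that

$$\Pr\big(|\hat\theta-\bar\theta|>\sqrt{\iota_m}\,\sigma\big)\le C\sqrt{\iota_m}+o(1).\qquad∎$$

## G Proof of Theorem 1

**Positivity.** By (24),

$$v\cdot Vv=\sum_a\mathcal D(C_a)|v_a|^2-\frac12\sum_{a<b}\int_{F_{ab}}(\partial_\theta f_{ab}\cdot v)^2\frac{q\,dA}{|\nabla f_{ab}|}.$$

So Condition 3b forces every limit cluster to have positive mass. The boundaries then disconnect the connected manifold $\mathcal X$, and hence have positive surface measure. That measure is finite by Condition 3a and compactness. Thus $0<\mathcal A<\infty$.

**The instability.** Label both sets of centroids so that they converge to $\theta_0$. Since all limit clusters have positive mass, this is the best matching with probability tending to one.

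First use the centroids $\bar\theta$ for both samples. Apply Lemma 5, with $Y_m$ the indicator that $\bar\Phi(x)+v$ and $\bar\Phi(x)+v'$ have different nearest centroids. On $F_{ab}$, the limit $Y$ indicates that $u+\nabla f_{ab}\cdot\xi$ and $u+\nabla f_{ab}\cdot\xi'$ have different signs. Therefore

$$\int\mathbb EY\,du=\mathbb E\big|\nabla f_{ab}(z)\cdot(\xi_z-\xi_z')\big|=2\sqrt{\frac{1-\tau}{\pi q(z)}}\ |\nabla f_{ab}(z)|.$$

The gradient cancels the one in $\Pi$. The fraction of disagreements, divided by $\sigma$, converges to $2\sqrt{(1-\tau)/\pi}\,\mathcal A$.

Now restore the actual centroids. By Proposition 2, there are $\iota_m'\to0$ with the following property. With probability tending to one, a label changes only where the two smallest squared distances from the embedded point to $\bar\theta$ differ by at most $\iota_m'\sigma$. Lemma 5 applies to the indicator of such a near tie, with $Y=0$. So the fraction of affected test points is $o_P(\sigma)$. This proves the first limit.

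**The cut.** We claim that

$$\frac{\sqrt N}\varepsilon\operatorname{cut}_m\to\sqrt{2/\pi}\ \mathcal A\qquad\text{in probability}.\tag{28}$$

It suffices to prove this along every deterministic sequence of samples with regular empirical measures $\mu$ and with centroids tending to $\theta_0$. Let $g_m$ be the margin for $\Phi_\mu$ and these centroids. Write $x\not\sim z$ when the labels of $x$ and $z$ differ. Then

$$\sqrt N\operatorname{cut}_m=\iint_{x\not\sim z}w(x,z)\,\hat q(x)^{-3/2}\,d\mu(z)\,d\mu(x).$$

The function $|g_m|$ is uniformly Lipschitz, and it vanishes somewhere on any path joining two different clusters. So $x\not\sim z$ implies $|g_m(x)|\le C\rho(x,z)$. The integral of $\gamma(x,z)$ over such $z$ is thus at most $Ce^{-cg_m(x)^2/t}$, and by Lemma 4 this integrates over $x$ to $O(\varepsilon)$. In addition, the cells which meet more than one cluster lie in $\{|g_m|\le C\delta\varepsilon\}$, and have total mass $O(\delta\varepsilon)$.

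By Lemma 1 and a cell by cell comparison, we may therefore replace $w,\hat q,\mu$ by $w^0,q,\mathcal D$, at a cost of $O(\delta\varepsilon)$.

Suppose that $x_m$ tends to a point $z\in F_{ab}$ lying in no third cluster, and that $g_m(x_m)/\varepsilon\to u\ne0$. By $C^1$ convergence, the boundary near $x_m$, magnified by $1/\varepsilon$, converges to a hyperplane at distance $|u|/|\nabla f_{ab}(z)|$. Hence

$$\int_{y\not\sim x_m}w^0(x_m,y)\,d\mathcal D(y)\to q(z)\Pr\big(\mathcal N(0,1)>|u|/|\nabla f_{ab}(z)|\big).$$

The integral of the right side over $u$ is $\sqrt{2/\pi}\,q(z)|\nabla f_{ab}(z)|$. Apply Lemma 4 with $s_m=\varepsilon$, using the Gaussian bound above for large $|u|$. The resulting boundary integrand is

$$q^{-3/2}\cdot\sqrt{2/\pi}\,q\,|\nabla f_{ab}|\cdot\frac q{|\nabla f_{ab}|}=\sqrt{2/\pi}\,\sqrt q,$$

which proves (28).

Since $\sigma=\varepsilon\sqrt{\kappa/N}$ and $\mathcal A>0$, dividing the first limit by (28) gives the second limit of the theorem. ∎
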